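# Online moldable scheduling on Multi-Instance GPUs: a tight Θ(√log m) competitive ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-Instance GPU (MIG) can be divided into isolated instances taken from a fixed hierarchy, and its driver creates and destroys them one at a time. We study online makespan minimization on such devices, where each task must be given an instance and a start time when it arrives. Execution times are known on arrival, depend only on the instance size, and do not increase with it. Super-linear speedups are allowed.

We show that the best competitive ratio over hierarchies with at most $m$ slices and at most $\tau$ instance sizes is $\Theta(\sqrt{\min\{\tau,\log m\}})$. The upper bound is attained by RAD, a deterministic polynomial-time algorithm that works on every hierarchy and with arbitrary serialized reconfiguration times. General load-balancing methods give $O(\log m)$ when reconfiguration is free. The lower bound holds for randomized schedulers, free reconfiguration, and tasks whose speedup is linear up to a cap. Such tasks admit a constant ratio when processors can be grouped freely, so the hierarchy is what causes the loss.

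## 1. Introduction

### 1.1. Context and motivation

Villarrubia, Costero, Igual and Olcoz [1] formulated the use of MIG as a moldable scheduling problem. Their measurements support three modeling choices: reconfigurations are serialized, execution times do not grow with the instance size, and the work of a task need not be monotone. Their algorithm FAR schedules a known batch within a factor $7/4$ of the optimum on the NVIDIA A30, and within a factor $2$ on the A100 and H100. Both factors exclude reconfiguration, and both proofs depend on the particular device.

They leave as future work the case in which tasks cannot be gathered into batches, and the scheduler must act online while accounting for reconfiguration. Committing to an instance is risky in this setting. Two instances of the same size are equally good for the present task, but they may contain very different smaller instances, and the scheduler does not know which of those will be needed later. We determine the worst-case cost of this uncertainty up to a constant factor.

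### 1.2. MIG concepts and restrictions

The indivisible resources of the device are its *slices*. A task runs on an *instance*, which is one of the groups of slices permitted by the hardware. Following [1], we rely on two properties: any two instances are nested or disjoint, and any set of disjoint instances can coexist. We call such a family a *hierarchy*. It may describe one GPU or several. Tasks are never interrupted or moved.

### 1.3. Contributions

Let $m$ be the number of slices and $\tau$ the number of distinct instance sizes. All results concern the model of Section 2, in which execution times are non-increasing in the size and decisions are final on arrival.

- We present RAD (*Reserve And Dispatch*), a deterministic polynomial-time scheduler. Given an estimate of the optimal makespan, it reserves a calendar of instances without looking at the tasks, and then fills it greedily (Section 3).
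- We prove that RAD is $O(\sqrt{\min\{\tau,\log m\}})$-competitive on every hierarchy, with all reconfiguration times counted. In particular, the ratio is bounded by one constant for any number of A30s, or of A100s, or of H100s (Section 4).
- We construct hierarchies on which every scheduler, even a randomized one, has ratio $\Omega(\sqrt{\min\{\tau,\log m\}})$. The construction uses neither reconfiguration times nor super-linear speedups (Section 5).
- We deduce that if $b$ batches must be committed one after another, the best worst-case ratio, with no limit on computation, is $\Theta(\min\{b,\sqrt\tau,\sqrt{\log m}\})$ (Section 6).

The results are asymptotic and our constants are large. The hierarchies in the lower bound are irregular and far larger than present devices.

## 2. Scheduling problem

### 2.1. Specification and notation

**Machine.** There are $m\ge2$ slices and a finite family of instances. Each instance $I$ blocks a non-empty set of slices, and any two of these sets are nested or disjoint. Inclusion and intersection of instances refer to these sets.

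The *size* $s(I)$ is a positive integer, with $s(I)\le s(J)$ whenever $I\subsetneq J$. Usually $s(I)=|I|$. The extra freedom covers the A100 instance that uses three slices and disables a fourth.

Each instance belongs to a *driver*, and intersecting instances have the same driver. Thus several GPUs may share a driver or have their own. Each instance has arbitrary non-negative creation and destruction times, whose sum we denote by $r(I)$.

**Input.** Tasks $j=1,2,\dots$ are revealed one by one, with arrival times $0\le a_1\le a_2\le\cdots$. Task $j$ comes with its execution time $t_j(s)>0$ for every instance size $s$. We assume *time monotonicity*:
$$t_j(s)\ge t_j(s')\qquad\text{for } s<s'.$$
Nothing is assumed about the work $s\cdot t_j(s)$.

**Goal.** The scheduler fixes the instance and start time of task $j$ on its arrival, before it sees task $j+1$. The machine starts with no instances. The objective is to minimize the makespan $\omega$, the time by which all tasks have ended and all instances have been destroyed.

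**Constraints.**

1. An instance exists from the start of its creation to the end of its destruction. Intersecting instances never exist simultaneously.
2. A task starts no earlier than its arrival. It runs alone and without interruption on its instance, after that instance is created and before its destruction begins.
3. Each driver performs one creation or destruction at a time.

Let $\omega^\star$ be the optimal offline makespan. A scheduler is *$c$-competitive* if $\omega\le c\,\omega^\star$ on every input, with $\mathbb E[\omega]$ in place of $\omega$ if it is randomized. Logarithms are in base 2.

Counting the final destructions is a convenience. If each destruction takes at most $\kappa$ times the corresponding creation, omitting them changes the optimum by a factor of at most $1+\kappa$. The times measured in [1] have $\kappa<4/3$.

### 2.2. Related work

When any group of identical processors may be used, Turek, Wolf and Yu [2] give constant offline factors for moldable tasks. Ye, Chen and Zhang [3] give a constant competitive ratio for moldable tasks revealed one by one. Section 5 shows that the latter result cannot extend to hierarchies.

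The multi-batch guarantee in [1] rests on the method of Shmoys, Wein and Williamson [4], which turns an offline factor $c$ into a competitive ratio $2c$. That method leaves arriving tasks unassigned until the running batch ends, so it does not apply when decisions are due on arrival. Sheffield and Westover [5] study the same distinction for a choice between serial and parallel implementations. Online MIG schedulers such as MISO [6] and that of Lipe et al. [7] have been evaluated experimentally.

The closest general bound we know comes from load balancing. If reconfiguration is free and only the instance must be chosen, a task simply adds load to every slice of that instance. The exponential potential of Aspnes et al. [8] then gives $O(\log m)$.

Without time monotonicity this order is optimal. Disjoint instances of sizes $1,\dots,\lfloor\sqrt m\rfloor$ are then unrelated machines, and the $\Omega(\log m)$ bound of Azar, Naor and Rom [9] applies. The one monotonicity assumption retained in [1] is therefore necessary for our improvement.

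Ordered unrelated machines [10], hierarchical servers [11] and machines with start-up costs [12] are related models in which a task occupies a single machine. Gao, Rosenberg and Sitaraman [13] allocate subtrees of a regular tree machine to rigid tasks that arrive and depart.

We borrow several techniques:

- Exponential prices and the doubling of a makespan estimate come from [8].
- Settling a constant fraction of the participants, then repeating with a smaller budget, follows the iterated rounding of Jiang, Munagala and Wang [14] for stable committees. Their stable lotteries are replaced here by an explicit pricing of slices and drivers.
- Shifting groups of geometrically growing cardinality is familiar from bin packing [15].
- Preparing a solution before the demand is known, at a square-root loss, also occurs in universal set cover [16].

All the facts needed for our two theorems are proved below.

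## 3. RAD: Reserve And Dispatch

RAD works in *epochs*, each with an estimate $T$ of $\omega^\star$. Phase 1 selects sets of disjoint instances, called *pools*. Phase 2 places copies of the pools in a calendar. Phase 3 sends each arriving task to a pool, and appends an extra copy of that pool if its existing copies are full.

The pools belong to $K$ classes, where for now
$$K=\lfloor\log m\rfloor+1 .$$
Giving each class its own time window would take time of order $KT$. We instead let all classes share about $x$ windows, in such a way that any input with $\omega^\star\le T$ overflows them by about $K/x$ windows. The balance is at $x=\sqrt K$. Section 4.3 gives the variant with $K=\tau+1$.

Within an epoch, let
$$\rho(I)=\frac1m\left\lceil\frac{m\,r(I)}{T}\right\rceil .$$
Functions on instances are extended to sets by summation. A *template* is a set of pairwise disjoint instances whose total $\rho$ on each driver is at most 2. Every subset of a template is a template.

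Consider a multiset of instances. Its *congestion on a slice* is the number of members containing that slice. Its *congestion on a driver* is the total $\rho$ of the members on that driver. Its *congestion* is the maximum of all these values.

### 3.1. Phase 1: Reserving pools

Class 0 has a pool $P_0$ consisting of one largest instance with $\rho\le2$, whose size we call $\theta_0$. If there is no such instance, the epoch has no pools. For $1\le k<K$, a *$k$-bundle* is a template with exactly $2^k$ instances.

The next lemma finds pools of low congestion. It also gives prices which certify that no template can improve on many of these pools at once.

**Lemma 1.** *For any $x\ge1$, one can compute in polynomial time templates $P_k$ and thresholds $\theta_k$, for $1\le k<K$, and prices $\pi(I)\ge0$, such that:*

1. *Either $P_k=\varnothing$ and $\theta_k=0$, or $\theta_k$ is an instance size and $P_k$ has at least $2^{k-1}$ instances, all of size at least $\theta_k$.*
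2. *The multiset union of $P_0,\dots,P_{K-1}$ has congestion at most $12x+6\log K+8$.*
3. *Every $k$-bundle $B$ whose sizes all exceed $\theta_k$ has $\pi(B)>1$.*
4. *Every template $A$ has $\pi(A)\le12K/x$.*

*Proof.* We first describe one *pass*, which takes a set $V$ of unsettled classes and a budget $\Delta$.

*Buying bundles.* All prices start at zero, and the classes of $V$ are processed in decreasing order. Among the $k$-bundles of current price at most $\Delta$, class $k$ picks a bundle $C_k$ whose smallest size is as large as possible. If there is none, $C_k=\varnothing$ and the prices do not change. Otherwise, choose a slice $e_J\in J$ for each $J\in C_k$, and raise the price of every instance $I$ by
$$p^{(k)}(I)=\frac1{|C_k|}\sum_{J\in C_k}\Big(\mathbf 1[e_J\in I]+\rho(I)\,\mathbf 1[I\text{ and }J\text{ have the same driver}]\Big).$$
Every template $A$ has $p^{(k)}(A)\le1+2$. Hence the final price $p$ of the pass satisfies
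$$p(A)\le3|V|. \tag{1}$$

*Counting conflicts.* For $J\in C_k$, let $d(J)$ be the sum of two quantities:

- the number of classes $h\in V$ with $h<k$ such that a member of $C_h$ intersects $J$;
- the total $\rho$ that all the bundles $C_h$, for $h\in V$ with $h<k$, place on the driver of $J$.

Let $\bar d_k$ be the mean of $d$ over $C_k$, or zero if $C_k$ is empty.

Suppose $J\in C_k$ intersects $I\in C_h$. Either $J\subseteq I$, in which case $e_J\in I$, or $I\subsetneq J$. The members of $C_k$ are disjoint, so the second case occurs for at most $|C_h|$ of them. Therefore, for non-empty $C_k$,
$$\bar d_k\le\sum_{h<k}p^{(k)}(C_h)+\sum_{h<k}\frac{|C_h|}{|C_k|}\le\sum_{h<k}p^{(k)}(C_h)+1. \tag{2}$$
For fixed $h$, the sum $\sum_{k>h}p^{(k)}(C_h)$ is the price at which $C_h$ was picked, so it is at most $\Delta$. Summing (2) gives
$$\sum_{k\in V}\bar d_k\le(\Delta+1)|V|.$$

*Settling classes.* We settle each class with $\bar d_k\le2(\Delta+1)$. By Markov's inequality, these are at least half of $V$. For a settled class, let $\theta_k$ be the smallest size in $C_k$, or zero if $C_k$ is empty, and put
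$$P_k=\{J\in C_k: d(J)\le4(\Delta+1)\}.$$
Markov's inequality also gives $|P_k|\ge|C_k|/2$, which proves property 1.

Fix a slice or a driver. Among the pools settled in this pass that have an instance there, take the one of largest class $k$, and let $J\in P_k$ be such an instance. The pool $P_k$ contributes at most 2 to the congestion there, and the others together contribute at most $d(J)$. So the pools settled in the pass have congestion at most $4\Delta+6$.

*Repeating.* Run passes $i=0,1,\dots$ on the classes $V_i$ still unsettled, starting from $V_0=\{1,\dots,K-1\}$. Pass $i$ uses fresh prices and the budget $\Delta_i=x(2/3)^i$. Since $|V_i|\le K/2^i$, there are at most $\log K+1$ passes. Including $P_0$, the total congestion is at most
$$2+\sum_i(4\Delta_i+6)\le12x+6\log K+8,$$
which is property 2.

Let $p_i$ be the final price of pass $i$, and set $\pi=\sum_i p_i/\Delta_i$. Suppose class $k$ was settled in pass $i$. Any $k$-bundle with all sizes above $\theta_k$ cost more than $\Delta_i$ when $C_k$ was picked, and prices only rise during a pass. This proves property 3. By (1),
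$$\pi(A)\le\sum_i\frac{3K/2^i}{x(2/3)^i}\le\frac{12K}{x},$$
which is property 4.

*Running time.* It suffices to find, for each threshold, a cheapest template of given cardinality among the instances that meet the threshold. This is a dynamic program on the inclusion forest. The table of a node is indexed by the number of instances chosen in its subtree and by their total $\rho$, which is a multiple of $1/m$ in $[0,2]$. We either take the node itself or combine the tables of its children. Trees on the same driver are combined in the same way, and different drivers are combined by cardinality alone. ∎

Let $L=\lfloor\frac12\log K\rfloor$, so that $\sqrt K/2<2^L\le\sqrt K$. RAD applies Lemma 1 separately at each *level* $\ell=0,\dots,L$, with $x=2^\ell$. We write $P_{\ell,k}$, $\theta_{\ell,k}$ and $\pi_\ell$ for the results.

From now on, a *pool* is a non-empty $P=P_{\ell,k}$, with threshold $\theta_P=\theta_{\ell,k}$. Pools with different indices are treated as distinct. RAD reserves
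$$c_P=1+10(L-\ell)$$
copies of each pool of level $\ell$. Low levels are cheap to replicate, and their additional copies will absorb the mistakes made in choosing instance sizes online.

### 3.2. Phase 2: Laying out the calendar

**Lemma 2.** *A multiset of instances with congestion at most $D$ has a feasible calendar of length at most $3DT$ in which every member is created, is available to tasks for time $2T$, and is destroyed.*

*Proof.* Sort the members by non-increasing number of slices. Give each member an index equal to one plus the number of earlier members containing it. Every index is at most $D$. If two members intersect, the earlier one contains the later one and has a strictly smaller index.

Each driver now goes through the indices in order. It creates its members of the current index one by one, waits for time $2T$, and destroys them one by one. The waits total at most $2DT$. The reconfigurations total at most $DT$, because $r(I)\le\rho(I)T$. Instances of different drivers are disjoint, so the drivers can work independently. ∎

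This is essentially the top-down repartitioning order of FAR [1], applied to reservations. By Lemma 1, all the reserved copies together have congestion at most
$$\sum_{\ell=0}^L\big(1+10(L-\ell)\big)\big(12\cdot2^\ell+6\log K+8\big)=O\big(2^L+\log^3(2K)\big)=O(\sqrt K). \tag{3}$$
Their calendar therefore has length $O(\sqrt K)\,T$. An extra copy of a single pool has congestion at most 2, so appending it takes time at most $6T$.

### 3.3. Phase 3: Dispatching tasks

A pool $P$ is *eligible* for task $j$ if $t_j(\theta_P)\le T$. In that case let
$$\delta_{jP}=\frac{t_j(\theta_P)}{|P|\,T}\le1 .$$
The *load* $z_P$ is the sum of $\delta_{jP}$ over the tasks sent to $P$ in the current epoch. Define
$$\psi_P(z)=\min\Big\{1,\ (9/8)^{\lfloor z\rfloor+1-c_P}\Big\},\qquad \varphi_P(z)=\int_0^z\psi_P(u)\,du,\qquad \Phi=\sum_P\varphi_P(z_P).$$
RAD sends task $j$ to an eligible pool that minimizes $\delta_{jP}\,\psi_P(z_P)$.

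Each copy of $P$ provides $|P|$ *lanes*, a lane being an instance together with its window of length $2T$. The lanes of $P$ are filled one at a time. Task $j$ receives the next interval of length $t_j(\theta_P)$ in the current lane, which is long enough by time monotonicity. A lane is closed once its intervals total at least $T$, so it never overflows. If a task needs a new lane and none is left, RAD appends an extra copy of $P$ to the calendar.

Pool $P$ uses at most $\lceil|P|z_P\rceil$ lanes, and hence at most $\lceil z_P\rceil$ copies. If this exceeds $c_P$, the number of extra copies is less than $z_P-(c_P-1)$. That is at most $\varphi_P(z_P)$, because $\psi_P=1$ on $[c_P-1,\infty)$. Consequently,
$$\text{the number of extra copies in an epoch is at most }\Phi. \tag{4}$$

### 3.4. Scheduling execution

The first estimate is $T=\min_s t_1(s)\le\omega^\star$. RAD handles each task $j$ as follows.

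1. If $a_j\le T$ and some pool is eligible, choose a pool by the rule of Phase 3.
2. If a pool was chosen and sending $j$ there keeps $\Phi\le2000\sqrt K$, commit the task.
3. Otherwise, end the epoch. Double $T$, recompute the pools, reset the loads to zero, and return to step 1.

The reserved copies of an epoch enter the calendar when that epoch accepts its first task. They start at time $T$ or at the current end of the calendar, whichever is later. Every task accepted in the epoch has $a_j\le T$, so nothing is ever scheduled in the past. Earlier commitments are never changed.

## 4. Competitive ratio

**Theorem 1.** *On every hierarchy with $m$ slices and $\tau$ sizes, with arbitrary reconfiguration times and time-monotone tasks, RAD runs in polynomial time and is $O(\sqrt{\min\{\tau,\log m\}})$-competitive.*

We first show that the pools can imitate any single template. Averaging over an optimal schedule then gives a fractional assignment against which we compare Phase 3.

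### 4.1. Routing a template to the pools

**Lemma 3.** *The instances of any template $A$ can be routed to pools, each $I$ to a pool with $\theta_P\ge s(I)$, so that the number routed to $P$ is $(\alpha_P+\beta_P)|P|$, where $\alpha_P,\beta_P\ge0$ and*
$$\alpha_P\le4,\qquad\sum_{P\text{ of level }\ell}\alpha_P\le\frac{96K}{2^\ell}\quad(0\le\ell\le L),\qquad\sum_P\beta_P\le1+\frac{96K}{2^L}. \tag{5}$$

*Proof.* Sort $A$ by non-increasing size, and let the block $B_k$ consist of positions $2^k,\dots,2^{k+1}-1$. Since $|A|\le m<2^K$, the blocks $B_0,\dots,B_{K-1}$ cover $A$. Route $B_0$ to $P_{L,0}$ and count it in $\beta$, where it contributes at most 1.

Now take a non-empty block $B_{k+1}$, and let $\sigma$ be its largest size. The preceding block $B_k$ has exactly $2^k$ instances, all of size at least $\sigma$. There are two cases.

*Case 1: $\theta_{\ell,k}\ge\sigma$ for some level $\ell$.* Route $B_{k+1}$ to $P_{\ell,k}$ for the least such $\ell$, and count it in $\alpha$. It contributes at most $2^{k+1}/2^{k-1}=4$, and no pool receives two blocks in this way.

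If $\ell\ge1$, then $\theta_{\ell-1,k}<\sigma$. This forces $k\ge1$, and property 3 gives $\pi_{\ell-1}(B_k)>1$. The blocks are disjoint subsets of $A$, so by property 4 at most $24K/2^\ell$ of them are routed to level $\ell$ in this case. The same bound is trivial for $\ell=0$. This proves both claims on $\alpha$.

*Case 2: $\theta_{\ell,k}<\sigma$ at every level.* Let $h$ be the largest index below $k$ with $\theta_{L,h}\ge\sigma$. It exists because $\theta_{L,0}\ge\sigma$. Route $B_{k+1}$ to $P_{L,h}$ and count it in $\beta$.

We have $\theta_{L,h+1}<\sigma$. Split $B_k$ into $2^{k-h-1}$ bundles of $2^{h+1}$ instances. By property 3, each has $\pi_L$-price above 1. The contribution of $B_{k+1}$ is therefore at most
$$\frac{2^{k+1}}{2^{h-1}}=8\cdot2^{k-h-1}\le8\,\pi_L(B_k).$$
These contributions total at most $8\pi_L(A)\le96K/2^L$. ∎

### 4.2. Ratio in terms of the number of slices

**Lemma 4.** *An epoch with $T\ge\omega^\star$ never ends.*

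*Proof.* Every task has $a_j\le\omega^\star\le T$. Fix an optimal schedule, and let $A_t$ be the set of instances running a task at time $t\in[0,T]$. These instances are disjoint, so there are at most $m$ of them.

Each of them is created and destroyed during the schedule, so their total $r$ on any driver is at most $T$. Rounding up adds at most $1/m$ per instance to $\rho$. Hence $A_t$ is a template, and we route it by Lemma 3.

Let $y_{jP}$ be the fraction of the optimal execution interval of task $j$ during which its instance is routed to $P$. Then $\sum_P y_{jP}=1$. If $y_{jP}>0$, time monotonicity shows that $t_j(\theta_P)$ is at most the length of that interval, so $P$ is eligible. In particular, every task has an eligible pool. The same comparison gives
$$\sum_j y_{jP}\,\delta_{jP}\le\frac1T\int_0^T\frac{\#\{I\in A_t\text{ routed to }P\}}{|P|}\,dt=\alpha_P+\beta_P. \tag{6}$$
Here $\alpha_P$ and $\beta_P$ now denote time averages, which still satisfy (5).

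It remains to bound $\Phi$. From the definition of $\psi_P$,
$$\psi_P(z+1)\le\tfrac98\psi_P(z),\qquad \psi_P(z)\le\psi_P(0)+\tfrac18\varphi_P(z). \tag{7}$$
The second inequality follows by summing $\psi_P(i+1)-\psi_P(i)\le\psi_P(i)/8$ over the integers $0\le i<\lfloor z\rfloor$.

Consider the tasks of the epoch up to any given one, including its tentative assignment. Let $Z_P$ be the resulting loads and $\Phi$ the resulting potential. When task $j$ was sent to a pool $Q$ of load $z_Q$, the potential rose by at most
$$\delta_{jQ}\,\psi_Q(z_Q+1)\le\tfrac98\,\delta_{jQ}\,\psi_Q(z_Q)\le\tfrac98\sum_P y_{jP}\,\delta_{jP}\,\psi_P(Z_P).$$
The last step uses the greedy rule and the fact that each $\psi_P$ is non-decreasing. Sum over the tasks and apply (6), (7), $\psi_P\le1$ and $\alpha_P\le4$:
$$\Phi\le\tfrac98\Big(\sum_P\beta_P+\sum_P\alpha_P\,\psi_P(0)+\tfrac12\Phi\Big).$$

Since $(9/8)^{10}>3$, a pool of level $\ell$ has $\psi_P(0)\le3^{-(L-\ell)}$. By (5),
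$$\sum_P\alpha_P\,\psi_P(0)\le\frac{96K}{2^L}\sum_{\ell=0}^L\Big(\frac23\Big)^{L-\ell}\le\frac{288K}{2^L}.$$
As $K/2^L<2\sqrt K$, we conclude that
$$\Phi\le\frac{18}7\Big(1+\frac{384K}{2^L}\Big)\le\frac{18}{7}\cdot769\sqrt K<2000\sqrt K .$$
So the task is accepted. ∎

By (3) and (4), an epoch with estimate $T$ extends the calendar by $O(\sqrt K)\,T$, including any wait until time $T$. By Lemma 4, the last estimate is below $2\omega^\star$, so all the estimates sum to less than $4\omega^\star$. Hence
$$\omega=O(\sqrt K)\,\omega^\star .$$
The number of epochs is polynomial in the encoding length of the input, and so is the running time.

### 4.3. Ratio in terms of the number of sizes

When $\tau<\log m$, RAD uses $K=\tau+1$ classes. Class 0 is unchanged, and class $k\ge1$ corresponds to the $k$-th largest size. Sections 3.2–3.4 and 4.2 use only the congestion bound of Lemma 1, the statement of Lemma 3, and the fact that each pool $P$ is a template with sizes at least $\theta_P$. We establish these for the new classes.

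*Reservation.* A $k$-bundle is now any template consisting of instances of the $k$-th largest size, and that size is the threshold of the class. In a pass, class $k$ picks a bundle $C_k$ of maximum cardinality among those of price at most $\Delta$. The same dynamic program finds it.

Classes $h<k$ have strictly larger sizes, so no member of $C_h$ lies strictly inside a member of $C_k$. The term $\sum_{h<k}|C_h|/|C_k|$ in (2) is thus not needed, and the rest of the proof is unchanged. Properties 2 and 4 hold as stated.

Let $n_k=|C_k|$ in the pass that settles $k$. Property 1 becomes $|P_k|\ge n_k/2$. Property 3 becomes: every $k$-bundle with more than $n_k$ instances has price above 1. We write $n_{\ell,k}$ for the value of $n_k$ at level $\ell$.

*Routing.* Let $B_k$ be the set of instances of $A$ with the $k$-th largest size, and suppose it is non-empty.

If $|B_k|\le n_{\ell,k}$ for some $\ell$, route it to $P_{\ell,k}$ for the least such $\ell$. It contributes at most 2 to $\alpha$. If $\ell\ge1$, then $\pi_{\ell-1}(B_k)>1$, so the count in Case 1 of Lemma 3 applies.

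Otherwise, put $n=n_{L,k}<|B_k|$. Then
$$\pi_L(B_k)\ge\Big\lfloor\frac{|B_k|}{n+1}\Big\rfloor\ge\frac{|B_k|}{2(n+1)} .$$
If $n\ge1$, route $B_k$ to $P_{L,k}$, where it contributes at most $2|B_k|/n\le8\pi_L(B_k)$ to $\beta$. If $n=0$, route it to $P_{L,0}$, where it contributes $|B_k|\le2\pi_L(B_k)$.

Thus (5) holds, and the ratio is $O(\sqrt\tau)$. This completes the proof of Theorem 1. ∎

## 5. Lower bound

**Theorem 2.** *For every integer $G\ge2$ there is a hierarchy with $m\le2^{5G^2}$, $\tau\le2G^2+2$, $s(I)=|I|$ and zero reconfiguration times, on which every randomized online scheduler has competitive ratio at least $G/12$.*

*The inputs consist of $G$ batches, revealed in sequence at time zero. The tasks of a batch are identical, with times of the form $t(s)=\max\{1,s_0/s\}$. The bound holds even if the scheduler sees a whole batch at once and must fix only its instances before seeing the next.*

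These tasks have monotone work as well as monotone time. They are the capped-throughput tasks of [7].

Each batch will request a random small part of the device, using instances larger than those requested before. An offline schedule keeps that part free. An online scheduler cannot, because it does not know which part will be requested.

### 5.1. The hierarchy and the batches

Let $q=2G$. A *$0$-unit* is a single slice, and $m_g$ denotes the number of slices in a $g$-unit. For $g\ge1$, a *$g$-unit* consists of $q$ disjoint *zones*. Zone $i\in\{1,\dots,q\}$ consists of $2^i$ disjoint instances of size
$$s_{g,i}=G\,4^{q-i}\,m_{g-1}.$$
We call these instances of *tier $g$*. Each contains $2^{q-i}$ disjoint $(g-1)$-units, and is filled to its size with additional slices. Every zone therefore contains exactly $2^q$ of the $(g-1)$-units.

The device is one $G$-unit. Its instances are the zone instances of all tiers, the single slices, and the whole device. There are at most $qG+2=2G^2+2$ sizes. Also
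$$m_g=\sum_{i=1}^q2^i s_{g,i}<G\,4^q\,m_{g-1},\qquad\text{so}\qquad m\le(G\,2^{4G})^G\le2^{5G^2}.$$

Let $N_g$ be the number of $g$-units in the device. Draw $i_1,\dots,i_G$ independently and uniformly from $\{1,\dots,q\}$, and *mark* zone $i_g$ in every $g$-unit. For $g=1,\dots,G$ in this order, batch $g$ has $N_g2^{i_g-1}$ tasks with
$$t(s)=\max\{1,\ s_{g,i_g}/s\}.$$

**Lemma 5.** *For every outcome, $\omega^\star=1$.*

*Proof.* The fraction of $g$-units lying in no marked zone of a higher tier is
$$(1-1/q)^{G-g}\ge1-G/q=\tfrac12 .$$
The marked tier-$g$ zones of these units have at least $N_g2^{i_g-1}$ instances. Give one to each task of batch $g$. The instances chosen for all the batches are pairwise disjoint, and each task takes time 1. No task can take less. ∎

### 5.2. The load of an online scheduler

Fix a deterministic scheduler. The *load* of a slice is the total execution time of the tasks whose instance contains it. Every load is at most $\omega$.

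Call a task of batch $g$ *misplaced* if its instance has size at most $m_{g-1}$. Such a task runs for time at least $G$. For the analysis only, move the misplaced tasks of batch $g$ to distinct instances of the marked tier-$g$ zones. There are enough of these instances, and the move can be chosen using only $i_1,\dots,i_g$.

The moves add at most 1 per batch to any slice, and they occur only if $\omega\ge G$. So the maximum load $\Lambda$ after the moves satisfies
$$\Lambda\le2\omega. \tag{8}$$
From now on, loads refer to the modified assignment. Every task of batch $g$ now uses an instance of tier at least $g$, or the whole device.

For a $g$-unit $U$, let $M(U)$ be the maximum load that batches $1,\dots,g$ place on a slice of $U$. Let $X_g$ be the mean of $M(U)$ over all $g$-units. Then $X_0=0$ and $X_G=\Lambda$.

**Lemma 6.** *For $1\le g\le G$, we have $\mathbb E[X_g-X_{g-1}\mid i_1,\dots,i_{g-1}]\ge1/6$.*

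*Proof.* Fix $i_1,\dots,i_{g-1}$ and write $i=i_g$. We use $W$ for a $(g-1)$-unit and $U$ for the $g$-unit containing it. Define
$$Y(U)=\max_{W\subseteq U}M(W),\qquad d(W)=Y(U)-M(W),\qquad e(U)=M(U)-Y(U).$$
Both $d$ and $e$ are non-negative, and $d$ does not depend on $i$.

Let $d_h$ be the mean of $d(W)$ over all $W$ that lie in zone $h$ of their $g$-unit. Put $\bar d=\frac1q\sum_h d_h$, and let $\bar e$ be the mean of $e(U)$. All zones contain equally many $(g-1)$-units, so
$$X_g-X_{g-1}=\bar d+\bar e. \tag{9}$$

Each instance used by batch $g$ either contains $W$ or is disjoint from it. The batch therefore adds the same load $y(W)$ to every slice of $W$, and
$$y(W)\le M(U)-M(W)=d(W)+e(U). \tag{10}$$

Give each $W$ in zone $h$ the weight $w(W)=2^{\,i-q-|h-i|}$. The weight of an instance is the total weight of the $(g-1)$-units it contains. For every task of batch $g$, its execution time multiplied by the weight of its instance is at least 1:

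- A tier-$g$ instance in a zone $h\le i$ has weight 1, and the task takes time 1.
- A tier-$g$ instance in a zone $h>i$ has weight $4^{i-h}$, and the task takes time $4^{h-i}$.
- Any other instance in use contains a whole $g$-unit. Its weight is at least $2^i$, and the task takes time at least 1.

Summing over the batch and applying (10) gives
$$N_g2^{i-1}\le\sum_W w(W)\,y(W)\le N_g2^i\sum_{h=1}^q2^{-|h-i|}\,(d_h+\bar e).$$
The sum of $2^{-|h-i|}$ over either index is at most 3. Hence
$$\tfrac12\le\sum_h2^{-|h-i|}d_h+3\bar e .$$
The values $d_h$ do not depend on $i$, so averaging over $i$ yields $\frac12\le3\bar d+3\,\mathbb E[\bar e]$. Together with (9), this proves the lemma. ∎

*Proof of Theorem 2.* Lemma 6 gives $\mathbb E[\Lambda]\ge G/6$. By (8), every deterministic scheduler has $\mathbb E[\omega]\ge G/12$. For a randomized scheduler, average this bound over its random choices, as in Yao's principle. Some fixed sequence $i_1,\dots,i_G$ then forces an expected makespan of at least $G/12$, while $\omega^\star=1$ by Lemma 5. ∎

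Given bounds $m$ and $\tau$, take the largest $G$ with $5G^2\le\log m$ and $2G^2+2\le\tau$. If there is no such $G\ge2$, then $\min\{\tau,\log m\}$ is bounded and the trivial lower bound of 1 suffices. Theorems 1 and 2 now give the following.

**Corollary 1.** *For time-monotone tasks on hierarchies with at most $m$ slices and at most $\tau$ sizes, the best worst-case competitive ratio is $\Theta(\sqrt{\min\{\tau,\log m\}})$. This holds for deterministic and for randomized schedulers, with or without reconfiguration times.*

## 6. Multi-batch

FAR improves the concatenation of batches by reversing schedules and by moving and swapping tasks of the newest batch [1]. Theorem 2 limits what any such rule can guarantee on general hierarchies.

**Corollary 2.** *Suppose at most $b$ batches of time-monotone tasks are revealed in sequence at time zero, and each must be committed before the next is seen. With no limit on computation, the best worst-case competitive ratio over hierarchies with at most $m$ slices and at most $\tau$ sizes is $\Theta(\min\{b,\sqrt\tau,\sqrt{\log m}\})$.*

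*Proof.* Each batch alone has optimal makespan at most $\omega^\star$. Running optimal schedules of the batches one after another is therefore $b$-competitive. RAD gives the other two upper bounds. For the lower bound, apply Theorem 2 as before, with the additional requirement $G\le b$. ∎

Plain concatenation of optimal batch schedules thus has the best possible order for up to about $\sqrt{\min\{\tau,\log m\}}$ batches. Beyond that number, RAD keeps the ratio from growing.

## 7. Conclusions

For time-monotone moldable tasks that must be placed on arrival, the worst-case competitive ratio over MIG hierarchies with $m$ slices is $\Theta(\sqrt{\log m})$. Super-linear speedups and serialized reconfigurations do not change this order, and randomization does not improve it. A hierarchy with few distinct sizes has a small ratio however many slices it contains.

Three questions remain open. The first is the best constant for an existing device such as the A100. The second is whether the optimal ratio of an individual hierarchy can be read from its tree. The third is whether the square-root bound survives when the valid partitions do not form a hierarchy.
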